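# How much can joint estimation over time gain? Sharp limits for heterogeneous treatment effects with survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional average treatment effects (CATEs) on survival probabilities can be learned one time point at a time or jointly over follow-up. Sun, Kang and Li (2026) argue that smoothness in time favors the joint approach. We determine the largest advantage it can have. Throughout, covariates are uniform, the propensity score and censoring law are known, and the model restricts only the CATE at the evaluation times. The upward and downward variations of each trajectory are bounded away from one.

Consider any star-shaped model with $\beta_t$-Hölder trajectories, $\beta_t\ge1$, on $J$ equally spaced times. Separate learners match any joint learner of accuracy $\epsilon$, up to a constant factor in accuracy, once the sample size is multiplied by a factor of order
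$$\min(J,\epsilon^{-1/\beta_t})^2\log(2+J^{-\beta_t}/\epsilon).$$
We also find the factor for $\beta_t<1$, where it is unbounded in $J$. Examples show that both orders are exact for $J\ge8$ and small $\epsilon$.

For whole trajectories with $\beta_t\ge1$, we identify every possible pair of joint and separate rate exponents, both for arbitrary models and for submodels of the Hölder class of Sun et al. Convex models attain all these pairs. In those models, multi-output least squares over the true model does not improve on the separate exponent.

## 1 Introduction

The effect of a treatment on survival depends on both the patient and the horizon, so the target of estimation is a surface $\tau_0(x;t)$. One can run a regression at each horizon, as in distribution regression (Foresi and Peracchi, 1995), or fit all horizons together. The deep survival learner (DSL) of Sun, Kang and Li (2026) does the latter with a multi-output network. Its analysis assumes smoothness in time and gives a leading error term that is sublinear in the number $J$ of horizons.

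Related work studies particular procedures or particular classes. Pryce et al. (2026) estimate effect curves that are smooth in time. Ghosal et al. (2026) combine DSL with splines. Their bound for average risk has the fixed-time order, and their improvement concerns temporal contrasts. Pic et al. (2022) and Madrid Padilla et al. (2025) give rates for conditional distribution functions. In multi-task learning, Baxter (2000) and Maurer et al. (2016) give upper bounds for shared representations. Dittrich et al. (2026) separate joint from separate encoding for a specific class, and Hanneke and Kpotufe (2022) study the limits of adapting to related tasks.

These results do not say how large the benefit of pooling horizons can be. A lower bound over a Hölder ball does not settle this, since the case for shared representations rests on structure that the ball lacks. Horizons are also unusual tasks: they share one event time, and a separate learner sees only a dichotomized version of it.

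We therefore maximize the benefit over all models, in the setting of Section 2. First, we find the largest ratio of separate to joint sample size for star-shaped models, up to constants (Theorems 1 and 2). It can be quadratic in $J$. Second, for whole trajectories with $\beta_t\ge1$, we find all attainable pairs of rate exponents (Theorems 3 and 4). Joint estimation lowers the sample-size exponent by at most $2/\beta_t$, so the possible gain vanishes as trajectories become smoother. Third, we show that the DSL criterion can miss the entire gain (Theorem 5).

The link between risk and local entropy that we use is due to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Prasadan and Neykov (2024) develop it for star-shaped regression classes. Those results concern one experiment, whereas we compare two experiments across all models. Our examples let early follow-up encode late effects, in the spirit of privileged information (Vapnik and Vashist, 2009).

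Section 2 defines the models and learners, Section 3 states the results, and Section 4 illustrates them. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Data Structure, Estimand and Pseudo-outcome

We observe $n$ independent copies of $(U,\Delta,X,W)$, where $U=\min(T,\mathcal C)$ and $\Delta=\mathbb I(T\le\mathcal C)$. Event and censoring times are positive, $W\in\{0,1\}$, and $X$ is uniform on $\mathcal X=[0,1]^d$. We assume
$$T=T^W,\qquad (T^0,T^1)\perp W\mid X,\qquad \mathcal C\perp T^w\mid(X,W=w).$$
The estimand is
$$\tau_0(x;t)=P(T^1>t\mid X=x)-P(T^0>t\mid X=x),\qquad 0\le t\le1.$$

The propensity score $e^w(x)$ and censoring survival function $G^w(x;t)$ are fixed and known, with $e^w(x)\ge c_0$ and $G^w(x;1)\ge c_0>0$. Put $Y(t)=\mathbb I(U>t)$ and
$$\varphi(t)=\frac{(2W-1)Y(t)}{e^W(X)\,G^W(X;t)}.$$
This is the DSL pseudo-outcome with its working survival functions set to zero. It satisfies $E\{\varphi(t)\mid X\}=\tau_0(X;t)$. Its absolute value and its total variation on $[0,1]$ are at most $V=2c_0^{-2}$.

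### 2.2 Models and Learners

The evaluation times are $t_j=j/J$, $1\le j\le J$, and $\mu_J$ is the uniform distribution on them. When $J=\infty$, all of $[0,1]$ is evaluated and $\mu_J$ is Lebesgue measure. The loss is $\|\hat\tau-\tau_0\|^2$, where
$$\|f\|^2=\iint f(x;t)^2\,dx\,d\mu_J(t).$$

A *model* is a nonempty set $\mathcal T$ of measurable functions on $\mathcal X\times[0,1]$. The *risk* of a learner is its largest expected loss over all laws whose CATE agrees with a member of $\mathcal T$ at the evaluation times. Baseline survival is unrestricted. A model is *star-shaped* if $\lambda\mathcal T\subset\mathcal T$ for $0\le\lambda\le1$.

A *joint learner* may use all the data. A *separate learner* computes $\hat\tau(\cdot;t)$ from the $n$ copies of $(X,W,Y(t))$ alone. Both may depend on $\mathcal T$. Let $N_{\rm jt}(\epsilon)$ and $N_{\rm sep}(\epsilon)$ be the smallest $n\ge1$ at which a learner of each type has risk at most $\epsilon^2$. For either type, define
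$$p_\bullet=\inf\{p>0:N_\bullet(\epsilon)=O(\epsilon^{-2-p})\text{ as }\epsilon\to0\}.$$
An exponent $p$ corresponds to the risk $n^{-2/(2+p)+o(1)}$.

### 2.3 Estimation

Let $\mathbb P_n$ be the empirical measure and $\mathcal N$ a class of functions. *Separate least squares* minimizes $\mathbb P_n\{\varphi(t)-g(X;t)\}^2$ over $g\in\mathcal N$ at each $t$. *Multi-output least squares* minimizes the DSL criterion
$$\mathbb P_n\int\{\varphi(t)-g(X;t)\}^2\,d\mu_J(t).\tag{1}$$

## 3 Theoretical Properties

*Notation:* For $\beta>0$, write $\beta=q+\alpha$ with $q$ an integer and $0<\alpha\le1$. The class $\mathcal H^\beta(M)$ contains the functions whose derivatives through order $q$ are bounded by $M$ and whose derivatives of order $q$ are $\alpha$-Hölder with constant $M$. In Theorems 1 and 2, the constants $c,C$ do not depend on $\mathcal T$, $J$ or $\epsilon$.

**Assumption 1 (Feasibility).** Every $\tau\in\mathcal T$ has $\tau(x;0)=0$. The positive and negative variations of $\tau(x;\cdot)$ are each at most $1-2\eta$, for a fixed $\eta\in(0,1/4]$.

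**Assumption 2 (Smoothness in time).** For every $\tau\in\mathcal T$ and $x$, we have $\tau(x;\cdot)\in\mathcal H^{\beta_t}(M)$. The value $\beta_t=0$ imposes no condition. We allow $J=\infty$ only when $\beta_t\ge1$.

Assumption 1 holds for any CATE under which both arms survive to time 1 with conditional probability at least $2\eta$. Neither assumption restricts the dependence on $x$. Define
$$\Gamma(J,\epsilon)=\begin{cases}\min(J,\epsilon^{-1/\beta_t})^2\,\log\!\Big(2+\dfrac1{J^{\beta_t}\epsilon}\Big),&\beta_t\ge1,\\[2ex]\min(J,\epsilon^{-1})^2\,\log\!\Big(2+J\epsilon+\dfrac1{J\epsilon}\Big),&0\le\beta_t<1.\end{cases}$$

**Theorem 1 (Limit on the gain).** *Let $\mathcal T$ be star-shaped and satisfy Assumptions 1–2. For $0<\epsilon\le1$,*
$$N_{\rm sep}(6\epsilon)\le C\,\Gamma(J,\epsilon)\,N_{\rm jt}(\epsilon).$$
*When the right side is finite, separate least squares over a finite subset of $\mathcal T$ achieves this bound. So does multi-output least squares over that subset.*

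**Theorem 2 (Sharpness).** *Fix $\beta_t\ge0$ and $C_0\ge1$. There are $c,\epsilon_0>0$ such that, for every $J\ge8$, $\epsilon\le\epsilon_0$ and integer $D\ge1$, some star-shaped model satisfying Assumptions 1–2 has*
$$N_{\rm sep}(C_0\epsilon)\ge c\,\Gamma(J,\epsilon)\,N_{\rm jt}(\epsilon),\qquad D\epsilon^{-2}\le c^{-1}N_{\rm sep}(C_0\epsilon)<\infty.$$

Theorem 1 applies to the members of any DSL network class that satisfy Assumptions 1–2, because the output layer can be rescaled. The parameter $D$ in Theorem 2 shows that the gain persists in arbitrarily hard problems. There is a transition at $\beta_t=1$. At or above it, the maximal gain levels off at order $\epsilon^{-2/\beta_t}$ as the grid is refined. Below it, the gain keeps growing like $\epsilon^{-2}\log(J\epsilon)$.

The models in Theorem 2 change with $\epsilon$. We next fix the model and drop star-shapedness.

**Theorem 3 (Possible rates).** *Let $J=\infty$ and $\beta_t\ge1$. Among models satisfying Assumptions 1–2 with $p_{\rm jt}<\infty$, the pairs of exponents that occur are exactly those with*
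$$0\le p_{\rm jt}\le p_{\rm sep}\le p_{\rm jt}+2/\beta_t.$$
*Each pair occurs in a convex symmetric model.*

Sun et al. also assume smoothness in the covariates. We use their class.

**Definition 1 (Hölder smoothness in $(x,t)$).** Write $\beta_x=q_x+\alpha_x$ and $\beta_t=q_t+\alpha_t$ as above. A function $f$ belongs to $\mathcal H^{\beta_x,\beta_t}(M)$ if the derivatives $\partial_x^\nu\partial_t^lf$ with $|\nu|\le q_x$ and $l\le q_t$ are continuous and bounded by $M$, those with $|\nu|=q_x$ are $\alpha_x$-Hölder in $x$, and those with $l=q_t$ are $\alpha_t$-Hölder in $t$, with constant $M$.

Put
$$s(u)=\max\Big\{(1-u)\frac{\beta_x}d+uq_t,\ (1-u)\frac{q_x}d+u\beta_t\Big\},$$
$$\Psi(p)=\min_{0\le u\le1}\big[(1-2u)p+2\{p\,s(u)-1\}_+\big].$$

**Theorem 4 (Possible rates within the DSL class).** *Let $J=\infty$, $\beta_t\ge1$ and $\beta_x>0$. Among models $\mathcal T\subset\mathcal H^{\beta_x,\beta_t}(M)$ satisfying Assumption 1, the pairs that occur are exactly those with*
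$$\max\{0,\Psi(p_{\rm sep})\}\le p_{\rm jt}\le p_{\rm sep}\le d/\beta_x.$$
*Each pair occurs in a convex symmetric model.*

At $p=d/\beta_x$, the bracket defining $\Psi$ is convex in $u$ and equals $p$ at $u=0$. Its right derivative there is $2p\{(q_t-\beta_x/d)_+-1\}$. Thus joint estimation can improve the exponent on some submodel with $p_{\rm sep}=d/\beta_x$ if and only if $q_t<1+\beta_x/d$.

**Theorem 5 (Least squares can miss the gain).** *The convex models in Theorems 3 and 4 can be chosen so that the following holds. Any minimizer of (1) over $\mathcal T$ has risk that is not $O(n^{-2/(2+p)})$ for any $0\le p<p_{\rm sep}$. This remains true if the DSL pseudo-outcome uses any fixed working survival functions, including the true ones.*

In these models the optimal joint exponent is attained using increments of $\varphi$ between nearby times.

**Remark 1.** Suppose the nuisance functions are estimated on an independent sample, giving bounded pseudo-outcomes with conditional bias at most $B_n$ uniformly in $(x,t)$. By Lemma 1 below, the least squares risk bounds then hold with larger constants and an added term $CB_n^2$. Theorem 3 of Sun et al. bounds this bias at a fixed time.

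**Remark 2.** On the whole class $\mathcal H^{\beta_x,\beta_t}(M)$ there is no gain in rate. For every $J$, the minimax error summed over the grid is at least $cJn^{-2\beta_x/(2\beta_x+d)}$, as we verify after Lemma 2. Hence the sublinear term in Theorem 6 of Sun et al. cannot describe the total error uniformly in $J$ and over the class. Their proof assumes a bounded Gram matrix for the time basis. For the $K_n$ basis functions of their Lemma 1, its largest eigenvalue is at least of order $J/K_n$.

## 4 Illustration

Let $d=4$ and $\beta_x=2$. Consider models whose separate risk is $n^{-1/2}$, the usual rate for this smoothness. The table gives the fastest joint risk that such a model can have, up to factors $n^{o(1)}$.

| $\beta_t$ | Any model (Theorem 3) | Submodels of $\mathcal H^{2,\beta_t}(M)$ (Theorem 4) |
|---|---|---|
| 1 | $n^{-1}$ | $n^{-1}$ |
| 2 | $n^{-2/3}$ | $n^{-5/9}$ |
| 3 | $n^{-3/5}$ | $n^{-1/2}$ |

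The gain comes from oscillation. A pseudo-outcome has bounded variation, so its coefficient at time frequency $k$ has noise of order $1/k$. A separate learner faces noise of order one. A model can therefore place an accurately readable copy of its parameters at a high time frequency. Smoothness limits the amplitude of that copy.

## 5 Discussion

We have found the largest possible benefit of pooling horizons when the model restricts the CATE and the treatment and censoring mechanisms are known. The extremal models are artificial, and the separate learners know the model and need not be computationally efficient. Theorem 5 concerns least squares over the true model, and is not a lower bound for every network architecture.

Two questions remain. We do not know whether the logarithm in Theorem 2 is needed for convex models. We have also not treated models that restrict baseline survival, or the regime in which nuisance error dominates, where different rates arise even at one horizon (Kennedy et al., 2024).

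# Supplementary Materials

## Proofs of Theorems

Write $\beta=\beta_t$, and let $\|\cdot\|_2$ be the $L_2(dx\,dt)$ norm. For finite $J$, put $t_0=0$ and $\dot f=J\{f(x;t_j)-f(x;t_{j-1})\}$ on $(t_{j-1},t_j]$. For $J=\infty$, put $\dot f=\partial_tf$.

In all lower bounds, $T^0$, $T^1$ and $(W,\mathcal C)$ are independent given $X$. The data are then a fixed randomization of $(X,T^0,T^1)$.

We use two classical facts.

- For $D\ge8$, there are at least $2^{D/8}$ vectors in $\{\pm1\}^D$ with pairwise Hamming distances at least $D/8$ (Varshamov–Gilbert; Tsybakov, 2009, Lemma 2.9).
- The class $\mathcal H^{\beta_x}(M)$ on $\mathcal X$ has a sup-norm $r$-net of log-cardinality $O(r^{-d/\beta_x})$ (Kolmogorov and Tikhomirov, 1959).

### Preliminary lemmas

The first lemma is a standard oracle inequality; compare Györfi et al. (2002, Theorem 7.1).

**Lemma 1.** *Let $Z$ take values in a separable Hilbert space, let $m(X)=E(Z\mid X)$, and let $\mathcal G$ be a finite class. If $|Z|\le R$ and $|g|\le R$ for all $g\in\mathcal G$, then least squares over $\mathcal G$ satisfies*
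$$E\int|\hat g-m|^2dx\le2\min_{g\in\mathcal G}\int|g-m|^2dx+\frac{64R^2\log|\mathcal G|}n.$$

*Proof.* Put $\ell_g=|Z-g(X)|^2-|Z-m(X)|^2$. Then $E\ell_g=\int|g-m|^2$, $|\ell_g|\le4R^2$ and $E\ell_g^2\le16R^2E\ell_g$. Let $a=1/(32R^2)$. The inequality $\exp(-y)\le1-y+y^2$ for $|y|\le1$ gives $E\exp(-a\ell_g)\le\exp(-aE\ell_g/2)$. By Jensen's inequality,
$$E\max_g\big(\tfrac12E\ell_g-\mathbb P_n\ell_g\big)\le\frac{\log|\mathcal G|}{na}.$$
Finally, $E\,\mathbb P_n\ell_{\hat g}\le\min_gE\ell_g$. ∎

Let $\mathcal N\subset\mathcal T$ be an $r$-net for $\|\cdot\|$. Apply Lemma 1 at each time and average, or apply it once in $L_2(\mu_J)$. Either way, compare with the net point nearest the truth. Both least squares learners have
$$\text{risk}\le2r^2+C\log|\mathcal N|/n.\tag{2}$$

Let $\mathsf M(r)$ be the supremum of the cardinalities of subsets of $\mathcal T$ whose pairwise distances lie in $(r,4r]$. A ball of radius $2r$ in $\mathcal T$ is covered by $\mathsf M(r)$ balls of radius $r$ centered in $\mathcal T$. Since $\mathcal T$ has diameter at most 2, iteration gives an $r$-net with
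$$\log|\mathcal N|\le\sum_{k\ge0:\ 2^kr<2}\log\mathsf M(2^kr).\tag{3}$$

**Lemma 2.** *Under Assumptions 1–2, let $0<\lambda\le1$ and let $\mathcal S$ and $\lambda\mathcal S$ be subsets of $\mathcal T$. Suppose distinct $\tau,\tau'\in\mathcal S$ satisfy $\lambda\|\tau-\tau'\|>4\epsilon$ and $\lambda\|\dot\tau-\dot\tau'\|_2\le\omega$. Then*
$$\log|\mathcal S|\le CN_{\rm jt}(\epsilon)\,\lambda\log(1+\omega^2/\lambda)\le CN_{\rm jt}(\epsilon)\,\omega^2.$$

*Proof.* Given $X=x$, let $T^0$ and $T^1$ have densities $\eta+\lambda(\dot\tau)_+$ and $\eta+\lambda(\dot\tau)_-$ on $(0,1]$. Spread the remaining mass uniformly on $(1,2]$. By Assumption 1, both densities are at least $\eta$ on $(0,2]$. The CATE equals $\lambda\tau$ at the evaluation times.

Fix an arm, let $f,f'$ be its densities under $\tau,\tau'$, and put $v=|f-f'|$. Integrating over $\mathcal X\times(0,2]$ gives
$$V_1:=\int v\le8\lambda,\qquad V_2:=\int v^2\le2\omega^2.$$
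The Kullback–Leibler divergence is at most
$$\int(f-f')\log\frac f{f'}\le\int v\log\Big(1+\frac v\eta\Big)\le V_1\log\Big(1+\frac{V_2}{\eta V_1}\Big)\le C\lambda\log\Big(1+\frac{\omega^2}\lambda\Big).$$
The second step is Jensen's inequality for the probability density $v/V_1$. The third uses monotonicity in $V_1$. Add the two arms, and call the resulting bound $\kappa$.

Take $n=N_{\rm jt}(\epsilon)$ and $m\ge2$ members of $\mathcal S$. The balls of radius $2\epsilon$ around the corresponding CATEs are disjoint. By Markov's inequality, a learner of risk at most $\epsilon^2$ lands in the correct ball with probability at least $3/4$. Under the first law, some other ball therefore has probability at most $1/\{4(m-1)\}$. Data processing for this event gives
$$n\kappa\ge\tfrac34\log\{4(m-1)\}-\log2\ge\tfrac12\log m.\qquad∎$$

*Verification of Remark 2.* Take $\tau=t\,g(x)$, where $g$ is a signed sum of order $r^{-d/\beta_x}$ disjoint smooth bumps of height $cr$. Choose the signs by Varshamov–Gilbert. Pairwise, both $\|\tau-\tau'\|$ and $\|\dot\tau-\dot\tau'\|_2$ are of order $r$, uniformly in $J$. Lemma 2 gives $N_{\rm jt}(c'r)\ge c'r^{-2-d/\beta_x}$. The laws used have CATE exactly $t\,g(x)$ on $[0,1]$. ∎

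The next lemma is a discrete Gagliardo–Nirenberg inequality.

**Lemma 3.** *Under Assumptions 1–2, let $f$ be a difference of two members of $\mathcal T$. For finite $J$, $\|\dot f\|_2\le2J\|f\|$. If $\beta\ge1$, then $\|\dot f\|_2\le C\|f\|^{1-1/\beta}$ for every $J$.*

*Proof.* The first bound follows from $f(x;0)=0$ and $(a-b)^2\le2a^2+2b^2$. For the second, we show that
$$\|\dot f\|_2\le C(\|f\|/h+h^{\beta-1}),\qquad0<h\le1,$$
and take $h=(\|f\|/2)^{1/\beta}$.

If $hJ<q_t+1$, the first bound suffices. Otherwise partition $(0,1]$ into right-closed intervals $I$ with grid endpoints and lengths in $[h,4h]$. For fixed $x$, let $P$ be a Taylor polynomial of degree $q_t$ on $I$. Then $|f-P|\le Ch^\beta$ and $|\partial_tf-P'|\le Ch^{\beta-1}$ almost everywhere on $I$. Also
$$|I|\sup_I|P'|^2\le Ch^{-2}\int_IP^2\,d\mu_J.$$
This holds uniformly in $J$: on polynomials of degree at most $q_t$, the forms $N^{-1}\sum_{j\le N}P(j/N)^2$ are positive definite for $N\ge q_t+1$ and converge to $\int_0^1P^2$.

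Since $\dot f$ is $\partial_tf$ or an average of it within $I$,
$$\int_I\dot f^2\,dt\le Ch^{-2}\int_If^2\,d\mu_J+C|I|h^{2\beta-2}.$$
Sum over $I$ and integrate over $x$. ∎

Fix a smooth nondecreasing function $\chi$ that equals 0 on $[0,1/2]$ and 1 on $[3/4,1]$.

**Lemma 4.** *Suppose $\mathcal T$ contains functions $\tau_\theta$, $\theta\in\{\pm1\}^m$, that vanish at $t=0$, are smooth in $t$, and have total variation in $t$ at most $1/4$. Suppose $\tau_\theta(x;t)=\sum_\nu\theta_\nu\phi_\nu(x)$ for $t\ge3/4$, where the $\phi_\nu$ have disjoint supports and $\int\phi_\nu^2=\sigma^2$. If $n\sigma^2\le1/44$, every separate learner has risk at least $m\sigma^2/16$.*

*Proof.* Let $V_+(x;t)$ be the positive variation of $\tau_\theta(x;\cdot)$ on $[0,t]$. On $[0,1]$, give $T^0$ and $T^1$ the conditional distribution functions
$$F^0=V_+(x;t)+\chi(t)\{\tfrac12-V_+(x;1)\},\qquad F^1=F^0-\tau_\theta.$$
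Both are nondecreasing, and the CATE is $\tau_\theta$. For $t\ge3/4$ we have $F^0=1/2$ and $F^1=1/2-\tau_\theta\in[1/4,3/4]$.

At such a time, the data of a separate learner are a fixed randomization of $X$ and $\mathbb I(T^1>t)$. Flipping one sign gives divergence at most $64n\sigma^2/3<1/2$, and hence total variation distance at most $1/2$.

We finish with Assouad's argument. On the support of $\phi_\nu$, the two candidate functions are at distance $2\sigma$. Averaged over $\theta$, the squared error there is thus at least $\sigma^2/4$. Sum over $\nu$ and use $\mu_J([3/4,1])\ge1/4$. ∎

### Proof of Theorem 1

Put $r_k=2^{k+2}\epsilon$. Apply Lemma 2 with $\lambda=2^{-k}$ to a set whose pairwise distances lie in $(r_k,4r_k]$. By Lemma 3 we may take $\omega=32J\epsilon$. If $\beta\ge1$, we may also take $\omega=C\epsilon(2^k\epsilon)^{-1/\beta}$.

For $\beta\ge1$, (3) gives a $4\epsilon$-net with
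$$\log|\mathcal N|\le CN_{\rm jt}(\epsilon)\,\epsilon^2\sum_{k\ge0}\min\{J^2,(2^k\epsilon)^{-2/\beta}\}\le CN_{\rm jt}(\epsilon)\,\epsilon^2\,\Gamma(J,\epsilon).$$
Indeed, the terms equal $J^2$ while $2^k\epsilon\le J^{-\beta}$ and decrease geometrically afterwards.

For $\beta<1$, put $y=(32J\epsilon)^2$. Then
$$\log|\mathcal N|\le CN_{\rm jt}(\epsilon)\sum_{k\ge0}2^{-k}\log(1+2^ky).$$
The sum is at most $Cy\log(2/y)$ for $y\le1$, and at most $C\log(2y)$ for $y>1$. Both bounds are at most $C\epsilon^2\Gamma(J,\epsilon)$.

By (2), the risk is at most $36\epsilon^2$ once $n\ge C\Gamma(J,\epsilon)N_{\rm jt}(\epsilon)$. ∎

### Reading a signal from early follow-up

Fix a smooth unimodal function $B\ge0$ supported in $(-1,1)$, with maximum $B(0)=1$. For an integer $1\le k\le J/4$, let $h=\lfloor J/(4k)\rfloor/J$, or $h=1/(4k)$ when $J=\infty$. Thus $1/(8k)\le h\le1/(4k)$. For $1\le l\le k$, put
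$$B_l(t)=B(t/h-2l+1),\qquad Z_l=\varphi\{(2l-1)h\}-\varphi\{(2l-2)h\}.$$
The $B_l$ have disjoint supports in $(0,1/2)$, and $\int B_l^2\,d\mu_J\le1/(2k)$.

If $\tau_0(x;t)=\sum_lu_l(x)B_l(t)$ at the evaluation times in $[0,1/2]$, then
$$E(Z_l\mid X=x)=u_l(x),\qquad\sum_l|Z_l|\le V.\tag{4}$$
The bound in (4) does not grow with $k$.

### Proof of Theorem 2

Put $b=5C_0\epsilon$. We first choose a small constant $c_1$ and then choose $\epsilon_0$ small enough.

**The model.** The construction uses integers $K,m,L$, an amplitude $A$, and $Q=2^L$ codewords $w_1,\dots,w_Q\in[0,1]^m$. Take $k=Km$ bumps, and put $\psi_v=\sum_{l\equiv v\ (\mathrm{mod}\ m)}B_l$ for $1\le v\le m$.

Split $\mathcal X$ into $D$ cells of equal volume, and each cell into $L$ equal subcells. Let $\rho_1,\dots,\rho_Q$ enumerate the $\pm1$ patterns on the subcells of a cell. On each cell, choose $\lambda\in[0,1]$ and $a\in\{1,\dots,Q\}$ freely, and set
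$$\tau(x;t)=\lambda\Big\{A\sum_{v=1}^mw_{av}\psi_v(t)+b\,\chi(t)\rho_a(x)\Big\}.$$
The resulting model is star-shaped and totally bounded, so $N_{\rm sep}$ is finite by (2). Our choices below make the total variation at most $1/4$. Lemma 4, with $\lambda=1$ and $DL$ signs, then gives
$$N_{\rm sep}(C_0\epsilon)\ge DL/(44b^2).\tag{5}$$

**A joint learner.** On a given cell, write $z=\lambda w_a$. By (4), the vector with coordinates $\tilde Z_v=(KA)^{-1}\sum_{l\equiv v}Z_l$ has conditional mean $z$ and norm at most $V/(KA)$. Thus $D\,\mathbb P_n\{\mathbb I(X\in\text{cell})\tilde Z\}$ estimates $z$ with mean squared error at most $DV^2/\{n(KA)^2\}$. Move this estimate to a nearest point of the form $\lambda'w_{a'}$, which at most doubles the error, and output the corresponding function.

Suppose that
$$b\,|\lambda\rho_a-\lambda'\rho_{a'}|\le\ell\,|\lambda w_a-\lambda'w_{a'}|\tag{6}$$
pointwise, for all choices of the parameters. Since the $\psi_v$ and $\chi$ have disjoint supports, the risk is then at most
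$$CD(A^2+\ell^2)/\{n(KA)^2\}.\tag{7}$$

**Case 1: $\beta\ge1$, or $\beta<1$ and $(J\epsilon)^{1-\beta}<2$.** Put $\bar\beta=\max(\beta,1)$ and
$$K=\min\big\{\lfloor J/8\rfloor,\ \lfloor(c_1/2b)^{1/\bar\beta}\rfloor\big\},\qquad A=c_1K^{-\bar\beta},\qquad L=\lfloor\log_2(A/b)\rfloor.$$
Then $K\ge1$, $L\ge1$ and $Qb\le A$. Take $m=2$ and $w_a=(1,a/Q)$. The total variation is at most $4c_1+b$ and the Hölder norm is at most $C(c_1+b)$, so Assumptions 1–2 hold.

Let $z=\lambda w_a$ and $z'=\lambda'w_{a'}$. Then $|\lambda-\lambda'|\le|z-z'|$. If $a\ne a'$, then also
$$\lambda/Q\le|z_2-z_2'|+|z_1-z_1'|\le2|z-z'|.$$
Since $|\lambda\rho_a-\lambda'\rho_{a'}|\le|\lambda-\lambda'|+2\lambda\,\mathbb I(a\ne a')$, (6) holds with $\ell=5A$.

By (7) and $K\epsilon\le1$, we get $N_{\rm jt}(\epsilon)\le CD/(K\epsilon)^2$. With (5), the ratio of sample sizes is at least
$$cK^2L\ge c'\min(J,\epsilon^{-1/\bar\beta})^2\log\Big(2+\frac1{J^{\bar\beta}\epsilon}\Big)\ge c''\,\Gamma(J,\epsilon).$$

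**Case 2: $\beta<1$ and $(J\epsilon)^{1-\beta}\ge2$.** Let $m=Q=2^L$ be the largest power of two not exceeding $(J\epsilon)^{1-\beta}$. Let the $w_a$ be the coordinate unit vectors. Put $K=\lfloor J/(4Q)\rfloor\ge1$ and $A=c_1/K$.

Then $A\le8c_1Q/J$, so $A\le8c_1\epsilon$ and $AJ^\beta\le8c_1$. The total variation is at most $2c_1+b$. Because $h\ge1/J$, the Hölder norm is at most $C(c_1+b)$. Assumptions 1–2 again hold.

Orthogonality of the codewords gives (6) with $\ell=2b$. The bound (7) is now $CD\epsilon^2/n$, so $N_{\rm jt}(\epsilon)\le CD$. With (5), the ratio is at least $cL\epsilon^{-2}\ge c'\,\Gamma(J,\epsilon)$. ∎

### Proof of Theorems 3 and 4: necessity

Clearly $p_{\rm jt}\le p_{\rm sep}$. Suppose $N_{\rm jt}(\epsilon)=O(\epsilon^{-2-p})$. Lemmas 2 and 3, with $\lambda=1$, give
$$\log\mathsf M(r)\le CN_{\rm jt}(r/4)\,r^{2-2/\beta}\le Cr^{-p-2/\beta}.$$
By (2) and (3), $p_{\rm sep}\le p+2/\beta$. This proves necessity in Theorem 3.

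Now let $\mathcal T\subset\mathcal H^{\beta_x,\beta}(M)$. Lemma 1, applied at each time to a net of $\mathcal H^{\beta_x}(M)$, gives $p_{\rm sep}\le d/\beta_x$.

Suppose, for a contradiction, that $p_{\rm jt}<\Psi(p_{\rm sep})$. Since $\Psi$ is continuous and $\Psi(0)=0$, there is $p\in(0,p_{\rm sep})$ with $p_{\rm jt}<\Psi(p)$. Taking $u=1$ in $\Psi(p)>0$ shows that $p\beta>1$. For small $r$, put
$$D=r^{-p},\qquad\omega=\max_{0\le u\le1}D^u\min\{r,D^{-s(u)}\}.$$
Then
$$D/\omega^2=r^{-2-\Psi(p)},\qquad D^{1-\beta}\le\omega\le D.\tag{8}$$
We show that time derivatives of differences of size $r$ lie within about $\omega$ of a space of dimension about $D$.

For $0\le j\le j_1=\lfloor\log_2D\rfloor$, define two orthogonal projections.

- $\Pi_j$ acts in $t$ and projects onto piecewise polynomials of degree at most $q_t$ on dyadic intervals of length $2^{-j}$. Set $\Pi_{-1}=0$.
- $E_j$ acts in $x$ and projects onto piecewise polynomials of degree at most $q_x$ on $m_j^d$ equal cubes, where $m_j=\lceil(D2^{-j})^{1/d}\rceil$.

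Let $f$ be a difference of members of $\mathcal T$ with $\|f\|\le4r$, and put $f_j=(\Pi_j-\Pi_{j-1})f$. We claim that, with $2^j=D^u$,
$$\|(I-E_j)f_j\|\le C\min\{r,D^{-s(u)}\}.\tag{9}$$

The bound $Cr$ is immediate. For $j=0$, the other bound is Taylor's theorem in $x$. For $j\ge1$, it suffices to bound $(I-E_j)(I-\Pi_{j'})f$ for $j'\in\{j-1,j\}$. On each product cell, we may replace $f$ by its remainder after Taylor expansion first in $t$ and then in $x$, because the two projections commute and annihilate the discarded terms.

By the integral form of Taylor's theorem, this remainder is at most $Cm_j^{-q_x}2^{-jq_t}$ times the largest double difference, in $x$ and $t$, of the derivatives $\partial_x^\nu\partial_t^{q_t}f$ with $|\nu|=q_x$. Definition 1 bounds that double difference by $C\min(m_j^{-\alpha_x},2^{-j\alpha_t})$. The product is at most $CD^{-s(u)}$, which proves (9).

Let $\partial$ denote piecewise differentiation in $t$. On the range of $\Pi_j$ we have $\|\partial g\|\le C2^j\|g\|$. If $P$ is the piecewise Taylor polynomial of $f$ in $t$ at level $j_1$, then
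$$\dot f-\partial\Pi_{j_1}f=(\dot f-\partial P)-\partial\Pi_{j_1}(f-P),$$
which has norm at most $CD^{1-\beta}$. Define the linear map $\Lambda f=\sum_{j=0}^{j_1}\partial E_jf_j$. Its rank is at most $CD\log D$, and $\|\Lambda f\|\le CD$. By (8) and (9),
$$\|\dot f-\Lambda f\|\le C\omega\log D.\tag{10}$$

Let $\mathcal S\subset\mathcal T$ have pairwise distances in $(r,4r]$, and fix $\tau_*\in\mathcal S$. By the volume bound and (8), the vectors $\Lambda(\tau-\tau_*)$ are covered by $\exp(CD\log^2D)$ balls of radius $\omega$. Partition $\mathcal S$ accordingly. Within one part, (10) gives $\|\dot\tau-\dot\tau'\|_2\le C\omega\log D$. By Lemma 2, the log-cardinality of each part is at most
$$CN_{\rm jt}(r/4)\,\omega^2\log^2D\le CD\log^2D,$$
where we used (8) and $p_{\rm jt}<\Psi(p)$.

Hence $\log\mathsf M(r)\le Cr^{-p}\log^2(1/r)$ for small $r$. For the remaining $r$, $\mathsf M(r)$ is bounded by the first paragraph of this proof. Now (2) and (3) give $p_{\rm sep}\le p$, a contradiction. ∎

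### Proof of Theorems 3 and 4: attainment

Let $(p',p)$ be the desired value of $(p_{\rm jt},p_{\rm sep})$. If $p=0$, take $\mathcal T=\{0\}$. Assume $p>0$.

For Theorem 4, let $u$ attain the minimum in $\Psi(p)$. For Theorem 3, take $u=\min\{1,1/(\beta p)\}$, and read $\beta_x=0$ and $s(u)=\beta u$ below. In both cases the hypotheses give
$$v:=1+\{p'-(1-2u)p\}/2\ \ge\ \max\{1,p\,s(u)\}.\tag{11}$$

**The model.** For each level $i\ge1$, reserve two cubes in $\mathcal X$ of side $\ell_i=1/(4i^2)$, all disjoint. Suppressing $i$, put
$$\delta=2^{-i},\quad D=\lceil\delta^{-p}\rceil,\quad k=\lceil\delta^{-up}\rceil,\quad m=\lceil\delta^{-(1-u)p/d}\rceil,\quad\bar m=\lceil\delta^{-p/d}\rceil.$$
Divide the first cube into $m^d$ subcubes and the second into $\bar m^d$. Inside each subcube, place a rescaled copy of a fixed smooth bump of height one.

Choose $D$ distinct pairs $(\phi_\nu,l_\nu)$, where $\phi_\nu$ is a bump in the first cube and $1\le l_\nu\le k$. Choose $D$ distinct bumps $\bar\phi_\nu$ in the second cube. With $a_i=c_1\ell_i^{\beta_x}$, define
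$$g_{i\nu}(x;t)=a_i\big\{\delta^v\phi_\nu(x)B_{l_\nu}(t)+\delta\,\bar\phi_\nu(x)\chi(t)\big\},\qquad\mathcal T=\Big\{\sum_{i,\nu}\theta_{i\nu}g_{i\nu}:|\theta_{i\nu}|\le1\Big\}.$$
This model is convex and symmetric, and the $g_{i\nu}$ have disjoint supports.

In the setting of Theorem 4, the two terms of $g_{i\nu}$ have Hölder norms at most
$$Cc_1\delta^v\max(m^{\beta_x}k^{q_t},m^{q_x}k^\beta)\le Cc_1\delta^{v-ps(u)}\qquad\text{and}\qquad Cc_1\delta^{1-p\beta_x/d}.$$
Both are at most $Cc_1$, by (11) and $p\le d/\beta_x$. Disjointness of the supports gives the same bound for every sum, up to a constant. The derivatives in Definition 1 are $O(\ell_i^{\alpha_x})$ at level $i$, so their series converge uniformly. In the setting of Theorem 3, the temporal Hölder norm is at most $Cc_1(\delta^vk^\beta+\delta)\le C'c_1$.

For small $c_1$, the smoothness requirements therefore hold. Since $\beta\ge1$, the total variation in time is at most $1/4$.

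Write $\approx$ and $\lesssim$ for relations that hold up to constants and powers of $i$. By (11) and $p'\le p$,
$$\|g_{i\nu}\|^2\approx\delta^{2+p},\qquad D\|\dot g_{i\nu}\|_2^2\approx k^2\delta^{2v}+\delta^2\approx\delta^{2+p'-p}.\tag{12}$$

**The separate exponent.** Lemma 4 at level $i$, with all other coefficients zero, gives $N_{\rm sep}(\epsilon_i)\gtrsim\delta^{-2-p}$ for some $\epsilon_i\approx\delta$. Thus $p_{\rm sep}\ge p$.

Conversely, the levels above $I$ have total norm $O(2^{-I})$. Rounding the other $O(2^{Ip})$ coefficients to multiples of $2^{-I}$ gives an $O(2^{-I})$-net of log-cardinality $O(I2^{Ip})$. By (2), $p_{\rm sep}\le p$.

**The joint exponent.** Choose Varshamov–Gilbert signs at level $i$. Lemma 2 and (12) give $D\lesssim N_{\rm jt}(\epsilon_i')\,\delta^{2+p'-p}$ for some $\epsilon_i'\approx\delta$. Thus $p_{\rm jt}\ge p'$.

Conversely, using the increments $Z_l$ of level $i$, put
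$$\hat\theta_{i\nu}=\frac{\mathbb P_n\{\phi_\nu(X)Z_{l_\nu}\}}{a_i\delta^v\int\phi_\nu^2}.$$
By (4), this is unbiased and $\sum_lZ_l^2\le V^2$. Summing first over the time bumps and then over the $m^d$ spatial bumps gives
$$\sum_\nu\operatorname{Var}(\hat\theta_{i\nu})\lesssim m^{2d}\delta^{-2v}/n.$$
By (12), level $i$ contributes risk
$$\lesssim\delta^{2+p-2(1-u)p-2v}/n=\delta^{-p'}/n.$$
Estimate the first $I$ levels and set the others to zero. The risk is at most $C(I^C2^{Ip'}/n+4^{-I})$. Taking $2^{-I}$ to be a small multiple of $\epsilon$ shows that $p_{\rm jt}\le p'$. ∎

### Proof of Theorem 5

Use the model just constructed, with $p=p_{\rm sep}>0$. Let both arms have distribution function $\chi(t)/2$ on $[0,1]$, so that $\tau_0=0$. Working survival functions with values in $[0,1]$ add to $\varphi(t)$ a bounded function of $(X,W,t)$ with conditional mean zero given $X$. The argument allows this addition.

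Because the supports are disjoint, (1) is minimized one coefficient at a time. Fix $g=g_{i\nu}$ and put
$$\xi=\int\varphi(t)g(X;t)\,dt,\qquad\zeta=\int g(X;t)^2\,dt,\qquad\sigma^2=E\zeta=\|g\|^2.$$
When $\mathbb P_n\zeta>0$, the fitted coefficient is $\mathbb P_n\xi/\mathbb P_n\zeta$ truncated to $[-1,1]$. We have $E\xi=0$ and $\xi^2\le C\zeta\le C'$.

We also have $E\xi^2\ge c\sigma^2$. To see this, condition on $(X,W)$ with $X$ in the support of $\bar\phi_\nu$. The events $\{\mathcal C>1,\ T\le3/4\}$ and $\{\mathcal C>1,\ T>1\}$ each have probability at least $c_0/2$. The values of $\int\varphi\chi\,dt$ on these two events differ by at least $1/4$. Hence
$$E\xi^2\ge c\,a_i^2\delta^2\int\bar\phi_\nu^2.$$
The right side is at least $c'\sigma^2$, because $v\ge1$ and $km^d\ge D\ge2^{-d}\bar m^d$.

Take $n=\lceil\sigma^{-2}\rceil$, which is the same for all $\nu$ at level $i$. The sum $n\mathbb P_n\xi$ has second moment bounded below and fourth moment bounded above, uniformly in $i$. By the Paley–Zygmund inequality, $|n\mathbb P_n\xi|\ge c$ with probability at least some $c'>0$. By Markov's inequality, $n\mathbb P_n\zeta\le C$ with probability at least $1-c'/2$.

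The fitted coefficient therefore has second moment bounded below. Summing over $\nu$, the risk is at least $cD\sigma^2\approx\delta^2$ at a sample size $n\approx\delta^{-2-p}$. Letting $i\to\infty$ proves the theorem. ∎
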